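# The Price of Orthogonality in Multi-Output Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-output Gaussian processes are often made scalable by decoupling: the outputs are projected onto $m$ directions, and every projection is modelled separately. This procedure is exact in the Orthogonal Instantaneous Linear Mixing Model (OILMM). We determine how much it loses when the $m$ latent processes are in truth mixed by a basis that is not orthogonal. At the observed inputs, the mean squared error of the best OILMM is at most $(m+1)/2$ times that of exact inference, whatever the basis, kernels, inputs, and noise level. No decoupled method has a better worst case, even with oblique projections and nonlinear smoothers. More generally, decoupling into $q$ equal groups has worst-case price exactly $(q+1)/2$, and an analogous sharp law holds for the log-likelihood. For low-pass kernels and evenly spread inputs, the price is at most a universal constant, although the basis of principal components can still lose a factor $m$.

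## 1. Introduction

Multi-output Gaussian processes (MOGPs) describe several related signals with one joint prior. A widely used construction mixes $m$ independent Gaussian processes (GPs) with a fixed matrix $H$. Bruinsma et al. (2020) call this the Instantaneous Linear Mixing Model (ILMM). For $n$ inputs, direct inference takes $O(n^3m^3)$ time. They show that, if the columns of $H$ are orthogonal, inference separates into $m$ single-output problems and takes $O(n^3m)$ time. The resulting model is the OILMM.

The same pattern of projecting, smoothing separately, and recombining appears in computer model emulation (Higdon et al., 2008), in generalised probabilistic principal component analysis (Gu & Shen, 2020), and in geostatistics (Goovaerts, 1993; Desbarats & Dimitrakopoulos, 2000). Truffinet et al. (2023) obtain it for a general basis by constraining the noise instead.

It is well understood when this pattern is exact. Much less is known about its error otherwise. Bruinsma et al. (2020, Sec. 3.1) show that nothing is lost if all latent processes share one kernel. For different kernels, they bound a Kullback–Leibler (KL) divergence by a quantity that grows linearly in $n$ and in the signal-to-noise ratio. Yet their experiments show no visible difference between the ILMM and OILMM. Principal components are optimal for concave objectives of a single covariance matrix (see Akkarakaran & Vaidyanathan, 2001), but here one basis must serve all frequencies at once. Chen et al. (2026) bound the gain of joint over separate prediction in separable models. We know of no earlier sharp comparison between the best decoupled method and exact inference.

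In this paper, we ask for the largest possible ratio between their errors, which we call the *price* of decoupling. We compute it exactly for every choice of group sizes (Sec. 3). The upper bound uses the Gram–Schmidt orthogonalisation of $H$. The lower bound covers all decoupled methods, so in the worst case orthogonality costs nothing beyond decoupling itself. We then show that the price does not grow with $m$ for low-pass kernels on regular grids or at uniformly random inputs (Sec. 4). Examples follow in Sec. 5, and the propositions are proven in the supplementary material.

## 2. Decoupled Inference in Multi-Output Gaussian Processes

### 2.1. The Instantaneous Linear Mixing Model

Throughout, the data are generated by the following model.

**Mod. 1 (ILMM).** Let $H$ be a $p\times m$ matrix with linearly independent columns $h_1,\dots,h_m$. Let $x_i\sim\mathcal{GP}(0,k_i)$ be independent and $f(t)=Hx(t)$. At inputs $t_1,\dots,t_n$, we observe $y_j=f(t_j)+\xi_j$ with independent noise $\xi_j\sim\mathcal N(0,I_p)$.

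Noise $\sigma^2I_p$ is covered by rescaling. A known noise covariance $\Sigma>0$ is covered by whitening, with errors measured after whitening. We allow the $k_i$ to have any variance, since scale can be moved into $H$.

Collect the values of $f$ and $y$ into $p\times n$ matrices $F$ and $Y$, and let $K_i$ be the kernel matrix of $k_i$. The stacked rows of $F$ have covariance
$$C=\sum_{i=1}^m h_ih_i^\top\otimes K_i,$$
which we assume is nonzero. The *risk* of an estimator $\hat F$ is $\mathbb E\|F-\hat F\|_F^2$. With $\varphi(x)=x/(1+x)$, the risk of the exact posterior mean and the mutual information between $F$ and $Y$ are
$$R_\star=\operatorname{tr}\varphi(C),\qquad \gamma=\tfrac12\log\det(I+C).$$

### 2.2. Decoupled Methods

Fix group sizes $b_1\ge\dots\ge b_q\ge1$ with sum $m$.

**Def. 1.** A *decoupled estimator* is one of the form
$$\hat F=\sum_{l=1}^q B_l\,g_l(A_l^\top Y),$$
where $A_l$ and $B_l$ are $p\times b_l$ matrices and $g_l:\mathbb R^{b_l\times n}\to\mathbb R^{b_l\times n}$ is any function with $g_l(A_l^\top Y)$ square integrable. For $p=m$, a *decoupled distribution* is a law for $Y$ under which $A_1^\top Y,\dots,A_q^\top Y$ are independent for some invertible $[A_1\cdots A_q]$.

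The matrices and functions are deterministic, but may depend on the true model and on the inputs. With $q=m$, this covers the posterior mean of every OILMM and of every model of Truffinet et al. (2023) with $m$ latent processes. If the $g_l$ are GP posterior means, $q$ equal groups take $O(n^3m^3/q^2)$ time.

### 2.3. The Matched Model

**Mod. 2 (Matched model).** Let $U=[U_1\cdots U_q]$ be an orthonormal basis of $\operatorname{col}(H)$, where $U_l$ has $b_l$ columns. The matched model sets $f=\sum_lU_lz_l$, where the $z_l$ are independent GPs with kernels
$$\sum_{i=1}^m U_l^\top h_ih_i^\top U_l\,k_i(t,t').$$
The noise is as in Mod. 1.

For $q=m$, this is an OILMM whose latent kernels are mixtures of the original kernels. Forming them takes $O(n^2m^2)$ time, which does not exceed the cost of inference if $m\le n$.

Let $R_U$ be the risk, under Mod. 1, of the posterior mean of Mod. 2. Let $\mathrm{KL}_U=\mathrm{KL}(P\,\|\,P_U)$, where $P$ and $P_U$ are the laws of $Y$ under Mods. 1 and 2. Writing $C[V]=(V^\top\otimes I_n)C(V\otimes I_n)$, App. A shows that
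$$R_U=\sum_{l}\operatorname{tr}\varphi(C[U_l]),\qquad \mathrm{KL}_U=\tfrac12\sum_l\log\det(I+C[U_l])-\gamma. \tag{1}$$

## 3. The Price of Decoupling

The answer is given by the number
$$\rho=\frac1m\sum_{l=1}^q l\,b_l .$$
For equal groups, $\rho=(q+1)/2$. In particular, $\rho=(m+1)/2$ for the OILMM.

### 3.1. Choice of Basis

Let $\mathbf K=\operatorname{diag}(K_1,\dots,K_m)$ and $M=\mathbf K^{1/2}(H^\top H\otimes I_n)\mathbf K^{1/2}$. The matrices $M$ and $C$ have the same nonzero eigenvalues. For a function $\psi$, let $w_i^\psi$ be the trace of the $i$th diagonal $n\times n$ block of $\psi(M)$. Then $\sum_iw_i^\psi=\operatorname{tr}\psi(C)$, and $w_i^\varphi$ counts the degrees of freedom that exact inference spends on $x_i$.

Given an ordering of the latent processes, apply the Gram–Schmidt procedure to $h_1,\dots,h_m$. Put the first $b_1$ resulting vectors in $U_1$, the next $b_2$ in $U_2$, and so on. Let $l(i)$ be the group of the $i$th vector.

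**Prop. 1.** For every ILMM, the Gram–Schmidt basis has the following properties.

1. If the latent processes are ordered by decreasing $w_i^\varphi$, then
$$R_U\le\sum_{i=1}^m l(i)\,w_i^\varphi\le\rho R_\star.$$
2. If they are ordered by decreasing $w_i^\psi$ for $\psi(x)=\log(1+x)$, then $\mathrm{KL}_U\le(\rho-1)\gamma$.
3. For a uniformly random ordering, $\mathbb E R_U\le\rho R_\star$ and $\mathbb E\,\mathrm{KL}_U\le(\rho-1)\gamma$.

The proof is in App. B. By the third statement, a basis with these guarantees in expectation can be found without solving the coupled problem.

The KL divergence is the expected log-likelihood that the matched model loses on the whole data set. The information $\gamma$ grows only logarithmically in the signal-to-noise ratio. For exponentiated quadratic kernels on a compact domain, it is polylogarithmic in $n$ (Srinivas et al., 2010). The loss per observation then tends to zero for every $H$, however far from orthogonal.

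### 3.2. Optimality Among Decoupled Methods

One might hope to do better with a basis that is not orthogonal, for example $H$ itself. In the worst case, this is impossible.

**Prop. 2.** For all group sizes and every $\delta>0$, there is an ILMM with $p=m$ for which

1. every decoupled estimator has risk at least $(\rho-\delta)R_\star$, and
2. every decoupled distribution $Q$ has $\mathrm{KL}(P\,\|\,Q)\ge(\rho-1-\delta)\gamma$.

The ILMM can be chosen in either of two forms:

*(i)* the kernels are stationary and periodic, and the inputs are equally spaced;

*(ii)* the inputs are distinct but irregularly spaced, and $k_i(t,t')=c_i\,\kappa((t-t')/\ell_i)$. Here $\kappa$ is any prescribed continuous stationary kernel on $\mathbb R$ with $\kappa(0)=1$ that vanishes at infinity, such as a Matérn kernel.

Together, Props. 1 and 2 give
$$\sup_{\text{ILMM}}\ \inf_{\hat F\text{ decoupled}}\frac{\mathbb E\|F-\hat F\|_F^2}{R_\star}\;=\;\sup_{\text{ILMM}}\ \min_U\frac{R_U}{R_\star}\;=\;\rho .$$
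Thus a $q^2$-fold speedup by decoupling has worst-case price exactly $(q+1)/2$.

The proof (Apps. C and D) places the $h_i$ close together on the moment curve. A projection direction then acts as a polynomial, and it ignores a latent process only if it has a root at the corresponding point. Well-separated polynomials cannot all have many roots near zero. Hence an average latent process appears in at least $\rho$ groups, and noise is fitted in each of them.

## 4. Low-Pass Kernels

The examples in Prop. 2 use either kernels that occupy different frequency bands or inputs of very uneven density. We now treat settings in which both features are absent. From here on, $q=m$, so the matched model is an OILMM.

### 4.1. Regular Inputs

Call $K_1,\dots,K_m$ *aligned* if there is an orthonormal basis $v_1,\dots,v_n$ such that
$$K_i=\sum_k\lambda_{ik}v_kv_k^\top,\qquad \lambda_{i1}\ge\dots\ge\lambda_{in}\quad\text{for every } i.$$
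The spectra may decay at different rates and cross any number of times.

**Prop. 3.** If the kernel matrices are aligned, then for every $H$ there is an OILMM with $R_U\le2e\,R_\star$.

**Cor. 1.** Let $t_j=j$. Let the $k_i$ be stationary and absolutely summable on $\mathbb Z$, with spectral densities that are nonincreasing on $[0,\pi]$. Then
$$\limsup_{n\to\infty}\ \min_U R_U/R_\star\le2e.$$
This holds for any collection of Matérn and exponentiated quadratic kernels, with any length scales and smoothnesses.

The proofs are in App. E. The basis is built by randomised doubling, a technique from online algorithms (see Chrobak et al., 2008).

### 4.2. Random Inputs

At random inputs the kernel matrices no longer commute, but a universal constant still holds for every $n$. Call kernels on a probability space $(\mathcal T,\mu)$ *homogeneous and aligned* if
$$k_i(t,t')=\sum_{k\ge1}\lambda_{ik}e_k(t)e_k(t'),$$
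where

- the $e_k$ are orthonormal in $L^2(\mu)$;
- every sequence $(\lambda_{ik})_k$ is nonnegative, nonincreasing, and summable; and
- the indices split into finite consecutive blocks, such that on each block every $\lambda_{ik}$ is constant in $k$ and $\sum_ke_k(t)^2$ is constant in $t$.

Matérn and heat kernels on spheres and flat tori of any dimension (Borovitskiy et al., 2020) are of this form. Here $\mu$ is uniform and the blocks are the eigenspaces of the Laplacian.

**Prop. 4.** Let the kernels be homogeneous and aligned, and draw $t_1,\dots,t_n$ independently from $\mu$. For every $H$ and $n$, there is an OILMM, not depending on the draw, with $\mathbb ER_U\le8e\,\mathbb ER_\star$.

The proof is in App. F. We do not claim that the constants $2e$ and $8e$ are sharp.

## 5. Examples

### 5.1. Principal Components

A common choice of basis is the eigenbasis of $\mathbb E[f(t)f^\top(t)]$. Even where Prop. 3 applies, this can be as bad as an orthonormal basis can be.

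**Prop. 5.** Every orthonormal basis of $\operatorname{col}(H)$ has $R_U\le mR_\star$. For every $\delta>0$, there is an ILMM with aligned kernel matrices whose basis of principal components has $R_U\ge(m-\delta)R_\star$.

### 5.2. Well-Conditioned Bases

The basis in Prop. 2 is ill conditioned. This is necessary to defeat oblique projections, but not to defeat the OILMM.

**Prop. 6.** Let $p=m$.

1. For Lebesgue-almost every $H$, the supremum of $\min_UR_U/R_\star$ over kernels and inputs is $(m+1)/2$.
2. For every ILMM, some decoupled estimator has risk at most $\operatorname{cond}(H^\top H)\,R_\star$.

Both propositions are proven in App. G.

### 5.3. Held-Out Inputs

If $V_j$ is the covariance of $f(t_j)$ given all observations except $y_j$, then $R_\star=\sum_j\operatorname{tr}\varphi(V_j)$. The same identity holds for each single-output problem of the matched OILMM. Also, $\varphi(x)\le x$ always, and $x\le2\varphi(x)$ for $x\le1$. Hence, if the OILMM's leave-one-out variances are at most the noise variance, the ratio of leave-one-out errors is at most $2R_U/R_\star$.

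For arbitrary test inputs, no bound is possible. Take $p=m=2$, $k_1=1$, and $k_2(t,t')=\cos\pi(t-t')$. Observe at $t=0$ and predict at $t=1$. Then $f(1)=Jf(0)$ with $J=H\operatorname{diag}(1,-1)H^{-1}$, so exact inference has error at most $\|J\|_F^2$. An OILMM predicts $Wy(0)$ for a symmetric $W$, with error at least $\|(J-W)H\|_F^2$. If $h_1^\top h_2\ne0$, then $J$ is not symmetric, and the ratio diverges as $H$ is scaled up.

## 6. Discussion and Conclusion

We determined the worst-case cost of decoupling a linear mixing model, in squared error and in log-likelihood. The OILMM attains the optimal worst case among all fully decoupled methods. For low-pass kernels and evenly spread inputs, its squared error is within a universal constant of that of exact inference.

These results concern what the model class can express, and they do not account for learning its parameters. The lower bound concerns methods that project once onto $m$ directions, so it does not restrict iterative solvers. Two questions remain open: the sharp constants in Sec. 4, and how the price decreases when more than $m$ projections are allowed.

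---

# Supplementary Material

## Table of Contents

- A. Risk and Divergence of the Matched Model
- B. Proof of Prop. 1
- C. The Moment-Curve Basis
- D. Proof of Prop. 2
- E. Chains of Covariance Matrices
- F. Proof of Prop. 4
- G. Proofs of Props. 5 and 6

## Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $X\preceq X'$ | $X'-X$ is positive semi-definite |
| $P_E$ | Orthogonal projection onto the subspace $E$ |
| $\psi(X)$ | The function $\psi$ applied to the eigenvalues of $X$ |
| $d(X)$ | $\operatorname{tr}\min(X,1)$ for $X\succeq0$ |

We use two standard consequences of the min–max principle (Bhatia, 1997, Ch. III).

**(F1)** Let $\psi$ be nondecreasing with $\psi(0)=0$. Then $\operatorname{tr}\psi$ is monotone on positive semi-definite matrices, and $\operatorname{tr}\psi(W^\top XW)\le\operatorname{tr}\psi(X)$ if $\|W\|_{\rm op}\le1$.

**(F2)** We have $d(X)=\min_E\,[\dim E+\operatorname{tr}(XP_{E^\perp})]$, attained by the span of the eigenvectors with eigenvalue greater than one. Consequently, $d(X+X')\le d(X)+d(X')$. Also, $\operatorname{tr}\varphi(X)\le d(X)\le2\operatorname{tr}\varphi(X)$.

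## A. Risk and Divergence of the Matched Model

The matrix $U_l^\top Y$ is $U_l^\top F$ plus unit white noise, and this pair has the same law under Mods. 1 and 2. Under Mod. 2, the pairs are independent of each other and of the part of $Y$ orthogonal to $\operatorname{col}(H)$. Its posterior mean is therefore $\sum_lU_l\,\mathbb E[U_l^\top F\mid U_l^\top Y]$. The errors of the terms are orthogonal, which gives the formula for $R_U$. It also shows that no estimator $\sum_lU_lg_l(U_l^\top Y)$ has smaller risk.

In these coordinates, $P_U$ is the product of the marginals of $P$. Hence $\mathrm{KL}_U$ is the sum of the marginal entropies minus the joint entropy, which is the second formula in (1).

## B. Proof of Prop. 1

Let $\psi$ be $\varphi$ or $\log(1+\cdot)$. In both cases, $\chi(x)=\psi(1/x)$ is convex on $(0,\infty)$.

**Lem. 1.** For $S\subseteq[m]$, let the columns of $V$ be an orthonormal basis of $E_S=\operatorname{col}(H)\cap\{h_i:i\notin S\}^\perp$. Then
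$$\operatorname{tr}\psi(C[V])\le\sum_{i\in S}w_i^\psi.$$

*Proof.* By continuity, assume that every $K_i$ is invertible. Put $G=H^\top H$. The columns of $V^\top H$ outside $S$ vanish. The Gram matrix of its other columns is the Schur complement $((G^{-1})_{SS})^{-1}$. Hence $C[V]$ has the same eigenvalues as
$$\mathbf K_{SS}^{1/2}\big(((G^{-1})_{SS})^{-1}\otimes I_n\big)\mathbf K_{SS}^{1/2}=\big((M^{-1})_{SS}\big)^{-1},$$
where the subscripts on $\mathbf K$ and $M^{-1}$ select blocks. Let $(o_r)$ be an orthonormal eigenbasis of $(M^{-1})_{SS}$, padded with zeros. By Jensen's inequality,
$$\operatorname{tr}\psi(C[V])=\sum_r\chi(o_r^\top M^{-1}o_r)\le\sum_ro_r^\top\chi(M^{-1})o_r=\sum_{i\in S}w_i^\psi.\qquad\square$$

*Proof of Prop. 1.* Let $S_l=\{i:l(i)\ge l\}$. By the Gram–Schmidt construction, $\operatorname{col}(U_l)\subseteq E_{S_l}$. For every ordering, (F1) and Lem. 1 give
$$\sum_l\operatorname{tr}\psi(C[U_l])\le\sum_l\sum_{i\in S_l}w_i^\psi=\sum_il(i)\,w_i^\psi.$$
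The sequence $l(i)$ is nondecreasing with mean $\rho$. Reordering the latent processes only permutes the $w_i^\psi$. If they are nonincreasing, Chebyshev's sum inequality bounds the right side by $\rho\operatorname{tr}\psi(C)$. For a uniformly random ordering, its expectation equals $\rho\operatorname{tr}\psi(C)$. Substituting into (1) gives all three statements. $\square$

## C. The Moment-Curve Basis

Let $0<\varepsilon\le1/(2m)$ and
$$h_i=\big(1,\,i\varepsilon,\,(i\varepsilon)^2,\dots,(i\varepsilon)^{m-1}\big)^\top,\qquad i\in[m]. \tag{2}$$
Then $H$ is invertible and $\|h_i\|^2\le2$. We index the coordinates of $a\in\mathbb R^m$ by $0,\dots,m-1$, so that $a^\top h_i=\sum_ja_j(i\varepsilon)^j$.

**Lem. 2.** For every $c$, there is a $c'=c'(c,m)$ with the following property. Let $z\in[m]$ and $\|a\|\le1$, and suppose that $|a^\top h_i|\le c\varepsilon^z$ for $z$ different indices $i$. Then $|a^\top h_i|\le c'\varepsilon^z$ for all $i$, and $|a_j|\le c'\varepsilon$ for all $j<z$.

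*Proof.* The terms with $j\ge z$ contribute $O(\varepsilon^z)$ to every $a^\top h_i$. So the numbers $a_j\varepsilon^j$ with $j<z$ solve a $z\times z$ Vandermonde system with distinct nodes in $[m]$ and right side $O(\varepsilon^z)$. Therefore $a_j\varepsilon^j=O(\varepsilon^z)$ for $j<z$, which gives both claims. $\square$

**Lem. 3.** Let $\mathbb R^m=V_1\oplus\dots\oplus V_q$ with $\dim V_l=b_l$, and let $Z_1,\dots,Z_q\subseteq[m]$. Suppose that, for every $z\in[m]$, every unit vector $a\in\bigoplus_{l:|Z_l|\ge z}V_l$ has $\sum_{j<z}a_j^2<1$. Then
$$\sum_l(m-|Z_l|)\ge m\rho.$$

*Proof.* The direct sum in the hypothesis meets the span of the first $z$ coordinate vectors only in zero. Its dimension is thus at most $m-z$, which also holds trivially for $z=0$. Choose a permutation $\pi$ with $|Z_{\pi(1)}|\le\dots\le|Z_{\pi(q)}|$. Taking $z=|Z_{\pi(l)}|$ gives $m-|Z_{\pi(l)}|\ge\sum_{l'\ge l}b_{\pi(l')}$. The sum of the right sides is $\sum_ll\,b_{\pi(l)}$, which is at least $\sum_ll\,b_l$ by the rearrangement inequality. $\square$

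The next lemma is the core of the lower bound. It assumes nothing about the angles between the $V_l$.

**Lem. 4.** For every $\eta\in(0,1)$, the following holds once $\varepsilon$ is small enough in terms of $m$ and $\eta$. Let $\mathbb R^m=V_1\oplus\dots\oplus V_q$ with $\dim V_l=b_l$. Let $M_1,\dots,M_m$ be real $m\times m$ matrices such that, for all $i$ and $l$,
$$M_i^\top V_l\subseteq V_l,\qquad\|M_i\|_F\le2m,\qquad\|M_ih_i-h_i\|\le4\varepsilon^m.$$
Then $\sum_i\|M_i\|_F^2\ge(1-\eta)^2m\rho$.

*Proof.* Implied constants depend only on $m$ and $\eta$. Let $\mathcal D=\{\lambda\in\mathbb C:|\lambda-1|\le\eta\}$. Let $Z_l$ be the set of $i$ for which the restriction of $M_i^\top$ to $V_l$ has no eigenvalue in $\mathcal D$. By Schur's inequality, $\|M_i\|_F^2$ is at least the sum of the squared moduli of the eigenvalues of $M_i$. Hence
$$\sum_i\|M_i\|_F^2\ge(1-\eta)^2\sum_l(m-|Z_l|),$$
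and it suffices to verify the hypothesis of Lem. 3.

Define $\pi_i(x)=\prod_\lambda(x-\lambda)/(1-\lambda)$, where $\lambda$ runs over the eigenvalues of $M_i$ outside $\mathcal D$, with multiplicity. This is a real polynomial with coefficients $O(1)$ and $\pi_i(1)=1$. The matrix $\Pi_i=\pi_i(M_i)$ has three properties:

- $\|\Pi_i\|_{\rm op}=O(1)$.
- $\|\Pi_ih_i-h_i\|=O(\varepsilon^m)$, because $\pi_i(x)-1$ is $x-1$ times a polynomial with coefficients $O(1)$.
- $\Pi_i^\top$ preserves every $V_l$. By the Cayley–Hamilton theorem, it vanishes on $V_l$ if $i\in Z_l$.

Fix $z\in[m]$, and write $V_J=\bigoplus_{l\in J}V_l$. We claim that, for every $J\subseteq\{l:|Z_l|\ge z\}$, every unit vector $a\in V_J$ satisfies
$$|a^\top h_i|=O(\varepsilon^z)\ \text{ for all } i,\qquad a_j=O(\varepsilon)\ \text{ for all } j<z.$$
We use induction on $|J|$. The empty case is vacuous. Otherwise, pick $l\in J$. For $i\in Z_l$, the vector $\Pi_i^\top a$ lies in $V_{J\setminus\{l\}}$ and has norm $O(1)$. By the induction hypothesis,
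$$|a^\top h_i|\le|(\Pi_i^\top a)^\top h_i|+\|\Pi_ih_i-h_i\|=O(\varepsilon^z).$$
This holds for at least $z$ indices $i$, so Lem. 2 gives the claim for $J$.

The induction has at most $m$ steps, so the constants remain bounded in terms of $m$ and $\eta$. For small $\varepsilon$, the claim implies the hypothesis of Lem. 3. $\square$

## D. Proof of Prop. 2

We use the basis (2). We first choose $\eta\le1/2$ small and an even integer $N$ large, then $\varepsilon$ small, and finally an integer $s$ large. Suppose that $n\ge s$ and that the kernel matrices have the following properties.

**(K1)** There are orthonormal vectors $v_0$ and $v_{ij}$, with $i\in[m]$ and $j\in[N]$, such that $K_i\succeq s\big(v_0v_0^\top+\sum_jv_{ij}v_{ij}^\top\big)$.

**(K2)** The eigenvalues of $K_i$ consist of $N$ that are at most $2s$, at most $m$ others that are at most $2Ns^{2m+1}$, and a remainder with sum at most one.

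Such kernels are constructed in App. D.3. By (K2), (F2), and subadditivity of $X\mapsto\log\det(I+X)$ on positive semi-definite matrices,
$$R_\star\le m(N+m+2),\qquad2\gamma\le m(N+2m^2+m)\log s+O_{m,N}(1). \tag{3}$$

### D.1. Decoupled Estimators

**Reduction to linear estimators.** Project every entry of $\hat F$, in $L^2$, onto the linear span of the entries of $Y$. This does not increase the risk, because the risk equals $R_\star+\mathbb E\|\mathbb E[F\mid Y]-\hat F\|_F^2$ and $\mathbb E[F\mid Y]$ is linear in $Y$.

A linear function of $Y$ that is uncorrelated with $A_l^\top Y$ is centred and independent of it, and hence orthogonal to $g_l(A_l^\top Y)$. The projection of $g_l(A_l^\top Y)$ is therefore linear in $A_l^\top Y$. We may thus assume that the estimator multiplies the stacked rows of $Y$ by
$$L=\sum_l(B_l\otimes I_n)\,W_l\,(A_l^\top\otimes I_n)$$
for some matrices $W_l$. Its risk is
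$$R=\operatorname{tr}[(I-L)C(I-L)^\top]+\|L\|_F^2. \tag{4}$$

**Reduction to $m\times m$ matrices.** Write $A=[A_1\cdots A_q]$ and $B=[B_1\cdots B_q]$. For a unit vector $v\in\mathbb R^n$, let $L(v)=(I_m\otimes v^\top)L(I_m\otimes v)$. Then $L(v)=B\,W(v)A^\top$, where $W(v)$ is block diagonal with block sizes $b_l$. By (K1) and (4),
$$R\ge s\|H-L(v_0)H\|_F^2+\sum_{i,j}\Big(s\|h_i-L(v_{ij})h_i\|^2+\|L(v_{ij})\|_F^2\Big).$$
Put $L_0=L(v_0)$. For each $i$, let $L_i=L(v_{ij})$ for a $j$ that minimises the summand. Then
$$R\ge s\|H-L_0H\|_F^2+N\sum_i\Big(s\|h_i-L_ih_i\|^2+\|L_i\|_F^2\Big). \tag{5}$$

**Application of Lem. 4.** We show that $R\ge(1-\eta)^4Nm\rho$. Since $\rho\le m$, we may assume that $R\le Nm^2$. By (5), $\|L_i\|_F\le m$, and both $\|H-L_0H\|_F$ and $\|h_i-L_ih_i\|$ are at most $m\sqrt{N/s}$. For $s$ large in terms of $m,N,\eta,\varepsilon$, these two quantities are at most $\varepsilon^m$, and $\|I-L_0\|_{\rm op}\le\eta$.

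In particular, $L_0$ is invertible, and so are $A$, $B$, and $W(v_0)$. Put $M_i=L_0^{-1}L_i$. The factor $B$ cancels, so $M_i^\top=AD_iA^{-1}$ for a block diagonal $D_i$. Hence $M_i^\top$ preserves every $V_l=\operatorname{col}(A_l)$. Moreover,
$$\|M_i\|_F\le\frac{\|L_i\|_F}{1-\eta}\le2m,\qquad\|M_ih_i-h_i\|\le2\|L_ih_i-L_0h_i\|\le4\varepsilon^m.$$
Lem. 4 and (5) now give $R\ge(1-\eta)^4Nm\rho$. By (3),
$$\frac R{R_\star}\ge(1-\eta)^4\frac N{N+m+2}\,\rho,$$
which exceeds $\rho-\delta$ for small $\eta$ and large $N$.

### D.2. Decoupled Distributions

Let $Q$ be decoupled with matrix $A$. Changing basis within groups, assume that every $A_l$ has orthonormal columns. The product distribution closest in KL to a given joint law is the product of its marginals. Computing Gaussian entropies, we get
$$\mathrm{KL}(P\,\|\,Q)\ge\Delta(A):=\tfrac12\sum_l\log\det(I+C[A_l])-n\log|\det A|-\gamma.$$
Hadamard's inequality gives $|\det A|\le1$.

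We may assume that $\Delta(A)\le(\rho-1)\gamma$. For large $s$, (3) gives $\gamma\le s\le n$, so $|\det A|\ge e^{-m}$. Since $\|A\|_{\rm op}\le\sqrt m$, it follows that $\|A^{-1}\|_{\rm op}=O_m(1)$.

Let $V_l=\operatorname{col}(A_l)$ and $Z_l=\{i:\|A_l^\top h_i\|\le\varepsilon^m\}$. If $|Z_l|\ge z$, Lem. 2 shows that the first $z$ coordinates of every column of $A_l$ are $O_m(\varepsilon)$. By the bound on $A^{-1}$, the same is true of every unit vector in $\bigoplus_{l:|Z_l|\ge z}V_l$. For small $\varepsilon$, Lem. 3 then gives at least $m\rho$ pairs $(i,l)$ with $\|A_l^\top h_i\|>\varepsilon^m$.

By (K1), $C[A_l]$ dominates a matrix that has, for each $i$, $N$ eigenvalues equal to $s\|A_l^\top h_i\|^2$. Therefore
$$2(\Delta(A)+\gamma)\ge Nm\rho\log(1+s\varepsilon^{2m}).$$
Dividing by the bound on $2\gamma$ in (3) gives a lower bound on $\Delta(A)/\gamma+1$ that does not depend on $A$. As $s\to\infty$, this bound tends to $\rho N/(N+2m^2+m)$, which exceeds $\rho-\delta$ for large $N$.

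### D.3. Construction of the Kernels

**Form (i).** Take $n\ge\max(s,mN+1)$ and $t_j=j$. Split $\{1,\dots,mN/2\}$ into sets $\Omega_1,\dots,\Omega_m$ of size $N/2$, and let
$$k_i(t,t')=\frac sn\Big(1+2\sum_{\omega\in\Omega_i}\cos\frac{2\pi\omega(t-t')}n\Big).$$
Then $K_i$ is $s$ times the projection onto the constant vector and the $N$ real Fourier vectors with frequencies in $\Omega_i$. Both (K1) and (K2) hold.

**Form (ii).** Let $s\ge2mN$ and $\tau>0$. For $c=1,\dots,m+1$, cluster $c$ consists of the $N$ sites $c+j\tau^{2c-1}$ with $j\in[N]$. Each of its sites is used as an input $s^{2c}$ times, so $n\ge s$. Let
$$k_i(t,t')=2s^{1-2i}\,\kappa\big((t-t')/\tau^{2i}\big).$$
As $\tau\to0$, the correlation under $k_i$ between two different sites tends to one if they share a cluster $c>i$, and to zero otherwise.

Let $v_{cj}$ be the normalised indicator of site $j$ in cluster $c$, and $\bar v_c$ the normalised indicator of the whole cluster. Then $K_i$ converges to
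$$\sum_{c\le i}2s^{1+2(c-i)}\sum_jv_{cj}v_{cj}^\top+\sum_{c>i}2Ns^{1+2(c-i)}\,\bar v_c\bar v_c^\top.$$
These limits satisfy (K1) with $v_0=\bar v_{m+1}$. They satisfy (K2) because the terms with $c<i$ have total trace at most $2mN/s\le1$.

It remains to pass from the limit to actual kernels. The identity is a linear decoupled estimator with risk $mn$. The infimum of (4) may therefore be restricted to $\|L\|_F^2\le mn$, and so it is continuous in $C$. Likewise, $\Delta(A)$ is continuous in $C$ uniformly in $A$, and $R_\star$ and $\gamma$ are continuous and positive. The strict inequalities of Apps. D.1 and D.2 thus persist for small $\tau>0$. They also persist when the repeated inputs are then moved slightly apart. $\square$

## E. Chains of Covariance Matrices

In Apps. E and F, we identify $\operatorname{col}(H)$ with $\mathbb R^m$.

**Lem. 5.** Let $\Lambda_1\succeq\dots\succeq\Lambda_n\succeq0$ be $m\times m$ matrices. There is an orthonormal basis $u_1,\dots,u_m$ such that
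$$\sum_{k=1}^n\sum_{j=1}^m\min(u_j^\top\Lambda_ku_j,1)\le e\sum_{k=1}^nd(\Lambda_k).$$

*Proof.* Fix $\theta\in[0,1)$. For $r\in\mathbb Z$, let $\Lambda^{(r)}$ be the largest matrix in the chain $\Lambda_1,\dots,\Lambda_n,0$ with $d(\Lambda^{(r)})\le e^{r+\theta}$. Let $E_r$ be the span of its eigenvectors with eigenvalue greater than one. The subspaces $\bar E_r=\sum_{r'\le r}E_{r'}$ are nested. Choose an orthonormal basis such that each of them is spanned by an initial segment of the basis.

For $\Lambda_k\ne0$, let $r$ be the least integer with $d(\Lambda_k)\le e^{r+\theta}$. Then $\Lambda_k\preceq\Lambda^{(r)}$, and by (F2),
$$\begin{aligned}\sum_j\min(u_j^\top\Lambda_ku_j,1)&\le\dim\bar E_r+\operatorname{tr}(\Lambda_kP_{\bar E_r^\perp})\\&\le\sum_{r'<r}\dim E_{r'}+\dim E_r+\operatorname{tr}(\Lambda^{(r)}P_{E_r^\perp})\\&\le\sum_{r'\le r}d(\Lambda^{(r')})\le\frac e{e-1}\,e^{r+\theta}.\end{aligned}$$
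If $\theta$ is uniform, then $r+\theta-\log d(\Lambda_k)$ is uniform on $[0,1)$. The last expression therefore has mean $e\,d(\Lambda_k)$. Sum over $k$, and choose a $\theta$ for which the summed bound is at most its mean. $\square$

*Proof of Prop. 3.* We have $C=\sum_k\Lambda_k\otimes v_kv_k^\top$ with $\Lambda_k=\sum_i\lambda_{ik}h_ih_i^\top$, and these matrices form a decreasing chain. Hence $R_\star=\sum_k\operatorname{tr}\varphi(\Lambda_k)$ and $R_U=\sum_{k,j}\varphi(u_j^\top\Lambda_ku_j)$. Apply Lem. 5 and (F2). $\square$

*Proof of Cor. 1.* We use the usual circulant approximation (Gray, 2006). Write $k_i$ as a function of the lag, and let $\tilde K_i$ have entries $\sum_{r\in\mathbb Z}k_i(t-t'+rn)$. Its eigenvalues are the values of the spectral density $s_i$ at the Fourier frequencies. The $\tilde K_i$ are therefore aligned in the real Fourier basis, and Prop. 3 applies to them.

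The absolute entries of $K_i-\tilde K_i$ sum to at most $\sum_{t\in\mathbb Z}\min(|t|,n)\,|k_i(t)|=o(n)$, and this sum bounds the trace norm. By Lidskii's inequality, $|\operatorname{tr}\varphi(X)-\operatorname{tr}\varphi(X')|$ is at most the trace norm of $X-X'$. Replacing $K_i$ by $\tilde K_i$ thus changes $R_\star$ and $R_U$ by $o(n)$, uniformly in $U$. For the circulant model,
$$\frac{R_\star}n\to\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\varphi\Big(\sum_is_i(\omega)h_ih_i^\top\Big)\,d\omega>0,$$
and the bound follows.

Finally, Matérn and exponentiated quadratic kernels are summable positive mixtures of kernels $\beta^{t^2}$ with $0<\beta<1$. By Jacobi's triple product,
$$\sum_{t\in\mathbb Z}\beta^{t^2}\cos\omega t=\prod_{r\ge1}(1-\beta^{2r})(1+2\beta^{2r-1}\cos\omega+\beta^{4r-2}),$$
which is nonincreasing on $[0,\pi]$. $\square$

## F. Proof of Prop. 4

Let $z_k=n^{-1/2}(e_k(t_1),\dots,e_k(t_n))^\top$, and define
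$$\Lambda_k=n\sum_i\lambda_{ik}h_ih_i^\top,\qquad\Theta=\frac1n\sum_{k>n}\Lambda_k.$$
Then $C=\sum_k\Lambda_k\otimes z_kz_k^\top$. We compare both risks with the chain $(\Lambda_k+\Theta)_{k\le n}$.

**Lem. 6.** Let $0\preceq\Gamma_k\preceq I$ be constant on blocks, and suppose that $\Gamma=\sum_k\Gamma_k\preceq nI$. Then $X=\sum_k\Gamma_k\otimes z_kz_k^\top$ satisfies $\mathbb E\operatorname{tr}\varphi(X)\ge\frac13\operatorname{tr}\Gamma$.

*Proof.* The $m\times m$ submatrix of $X$ for inputs $j$ and $j'$ is $n^{-1}\sum_k\Gamma_ke_k(t_j)e_k(t_{j'})$. For $j=j'$, it equals $\Gamma/n$ by homogeneity. For $j\ne j'$, its expected squared Frobenius norm is $n^{-2}\sum_k\operatorname{tr}\Gamma_k^2$, by independence and orthonormality. Hence $\operatorname{tr}X=\operatorname{tr}\Gamma$ and
$$\mathbb E\operatorname{tr}X^2\le\frac1n\operatorname{tr}\Gamma^2+\sum_k\operatorname{tr}\Gamma_k^2\le2\operatorname{tr}\Gamma.$$
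The tangent to $1/(1+x)$ at $x=2$ gives $\varphi(x)\ge(5x-x^2)/9$, and the result follows. $\square$

**Lower bound for exact inference.** We apply Lem. 6 twice. First, let $\beta_k$ be the fraction of the indices in the block of $k$ that are at most $n$, and take $\Gamma_k=\beta_k\min(\Lambda_k,1)$. Then $\Gamma\preceq nI$ and $X\preceq C$, so
$$\sum_{k\le n}d(\Lambda_k)\le3\,\mathbb ER_\star.$$

Second, let $W=\max(\Lambda_n+\Theta,1)^{-1/2}$ and take $\Gamma_k=W\Lambda_{\max(k,n)}W$. These matrices are constant on blocks and at most $I$, and $\Gamma=n\min(\Lambda_n+\Theta,1)$. Also, $X\preceq(W\otimes I)C(W\otimes I)$ and $\|W\|_{\rm op}\le1$. By (F1), $n\,d(\Theta)\le3\,\mathbb ER_\star$.

Subadditivity of $d$ now gives
$$\sum_{k\le n}d(\Lambda_k+\Theta)\le6\,\mathbb ER_\star. \tag{6}$$

**Upper bound for one projection.** Fix a unit vector $u$. Put $\alpha_k=\min(u^\top\Lambda_ku,1)$, $\alpha=n^{-1}\sum_{k\le n}\alpha_k$, and $\tau=\min(u^\top\Theta u,1)$. The matrix $C[u]=\sum_k(u^\top\Lambda_ku)z_kz_k^\top$ has size $n$, and $\mathbb E\|z_k\|^2=1$. Applying (F2) with $E=\operatorname{span}\{z_k:u^\top\Lambda_ku>1\}$ gives
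$$\mathbb E\operatorname{tr}\varphi(C[u])\le\min\Big(\sum_k\alpha_k,\,n\Big)\le n\min(\alpha+\tau,1).$$
For $x,\tau\in[0,1]$, we have
$$\tfrac34\min(x+\tau,1)\le x+\tau-x\tau\le\min(x+\tau,1).$$
The middle expression is affine in $x$. Using the left inequality at $\alpha$ and the right inequality at each $\alpha_k$, we obtain
$$\mathbb E\operatorname{tr}\varphi(C[u])\le\frac43\sum_{k\le n}\min\big(u^\top(\Lambda_k+\Theta)u,\,1\big). \tag{7}$$

**Conclusion.** Take the basis that Lem. 5 gives for the deterministic chain $(\Lambda_k+\Theta)_{k\le n}$. Summing (7) over this basis and using (6) gives $\mathbb ER_U\le\frac43\cdot e\cdot6\,\mathbb ER_\star=8e\,\mathbb ER_\star$. $\square$

## G. Proofs of Props. 5 and 6

*Proof of Prop. 5.* By (F1), each of the $m$ terms of $R_U$ in (1) is at most $R_\star$.

For the example, let $h_1=\sqrt s\,(1,\dots,1)^\top\in\mathbb R^m$. Choose a diagonal $D$ with distinct positive entries and $h_1^\top D^{-1}h_1=1$. Complete $D^{-1/2}h_1$ to an orthogonal matrix $O$, and put $H=D^{1/2}O$. Let $K_1=I_n$, and let every other $K_i$ be the all-ones matrix.

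These kernel matrices are aligned and have unit diagonal. The covariance of $f(t_j)$ is $HH^\top=D$, so the principal components are the coordinate vectors. Each of them has $C[u]\succeq sI_n$, so $R_U\ge mn\varphi(s)$. On the other hand, $R_\star\le\operatorname{rank}C\le n+m-1$. Let $s$ and $n$ tend to infinity. $\square$

*Proof of Prop. 6.* For the first statement, put $r=m(m+1)/2$. Consider the matrices $Z^\top Z$, where $Z$ is $m\times m$ with fewer than $r$ nonzero entries. They lie in finitely many polynomial images of $\mathbb R^{r-1}$, so they form a null set among the symmetric matrices. Hence, for almost every $H$, the matrix $U^\top H$ has at least $r$ nonzero entries for every orthogonal $U$. By compactness, its $r$th largest absolute entry is at least some $c>0$ that does not depend on $U$.

Take $K_i=s\,v_iv_i^\top$ with orthonormal $v_i$. Then $R_\star\le m$, while
$$R_U=\sum_{i,j}\varphi\big(s(u_j^\top h_i)^2\big)\ge r\,\varphi(sc^2).$$
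Letting $s\to\infty$ gives the lower bound, and Prop. 1 gives the upper bound.

For the second statement, let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $H^\top H$. Row $i$ of $H^{-1}Y$ is $x_i$ plus white noise of variance at most $1/\lambda_-$. Estimate each $x_i$ by its posterior mean given that row, and multiply by $H$. This estimator is decoupled, and its risk is at most
$$\frac{\lambda_+}{\lambda_-}\sum_i\operatorname{tr}\varphi(\lambda_-K_i)\le\frac{\lambda_+}{\lambda_-}\operatorname{tr}\varphi(M)=\frac{\lambda_+}{\lambda_-}R_\star,$$
because $M\succeq\lambda_-\mathbf K$. $\square$
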